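# The Cost of an Unknown Lyapunov Function in Extragradient Methods for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study variational inequalities with a 1-Lipschitz mapping on a compact convex set in $R^n$, when generalized monotonicity is weakened to the existence of an unknown Lyapunov function. Suppose that this function is 1-strongly convex, is $R$-Lipschitz on the feasible set, and lies in a known family of metric entropy $H$. Put $\kappa=R/\varepsilon$. We show that $O(\min\{\kappa^2,1+nH\}\ln\kappa)$ evaluations suffice to reach projection residue $\varepsilon$. For suitable sets and families, every randomized algorithm needs $\Omega(\min\{\kappa^2,H\}/\ln^{10}\kappa)$ evaluations, already in dimension $O(\ln^7\kappa)$. Thus, without information on the Lyapunov function, an extragradient method is optimal up to logarithmic factors even in polylogarithmic dimension. If only the level sets are strongly convex, with a radius $R$ at least the diameter of the feasible set, then $\exp(O(\kappa^2))$ evaluations suffice in every dimension, and $\exp(\Omega(\kappa^{1/5}))$ are necessary in dimension $O(\kappa^{7/5})$.

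**Keywords**—Variational inequality, Extragradient method, Lyapunov function, Oracle complexity.

## 1. INTRODUCTION

Given a nonempty compact convex set $C\subset R^n$ and a mapping $F:C\to R^n$, the problem $\mathrm{VI}(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.$$

The extragradient method of Korpelevich [1] attacks it by a prediction and a correction,

$$\bar x^k=P_C\left(x^k-\alpha F(x^k)\right),\qquad x^{k+1}=P_C\left(x^k-\alpha F(\bar x^k)\right).$$

Iusem and Svaiter [2] and Solodov and Svaiter [3] developed versions with an inexpensive line search. Wang, Xiu and Wang [4] combined the direction of those methods with the projection residue, and asked what further directions can be obtained by combining good ones. Their analysis rests on the Minty inequality

$$\langle F(x),x-x^*\rangle\ge0,\qquad\forall x\in C,\tag{1.1}$$

which says that $\|x-x^*\|^2$ is a Lyapunov function of the problem.

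Under (1.1) and Lipschitz continuity, the extragradient method needs $O(\varepsilon^{-2})$ evaluations of $F$ [5]. In moderate dimension, combining all past directions does exponentially better. Anagnostides, Farina, Sandholm and Zhang [6] obtained a running time polynomial in $n$ and $\ln(1/\varepsilon)$; see also [7]. There are parallel results for $\ell_p$-contractions, concerning evaluations [8,9] and running time [10,11]. Each of these fast methods is built for a distance function known in advance. An implicit step, by contrast, does not increase any convex Lyapunov function, known or not. This raises the question whether acceleration needs knowledge of the Lyapunov function or only its existence.

We show that it needs the knowledge, and we measure how much. With the assumptions of Section 2 and $\kappa=R/\varepsilon$, the results are as follows.

(i) If a strongly convex Lyapunov function lies in a known family of metric entropy $H$, then $O(\min\{\kappa^2,1+nH\}\ln\kappa)$ evaluations suffice (Theorems 3.1 and 3.2).

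(ii) For suitable sets and families in dimension $O(\ln^7\kappa)$, every randomized algorithm needs $\Omega(\min\{\kappa^2,H\}/\ln^{10}\kappa)$ evaluations (Theorem 4.2). This is the main result. When the family is unrestricted, no way of combining directions improves on an extragradient method by more than logarithmic factors.

(iii) If only the level sets of the Lyapunov function are strongly convex, then $\exp(O(\kappa^2))$ evaluations suffice in every dimension, while $\exp(\Omega(\kappa^{1/5}))$ are necessary in dimension $O(\kappa^{7/5})$ (Theorems 3.3 and 4.1).

The small dimension is the point of (ii). The classical lower bounds that are polynomial in $1/\varepsilon$ [12,13] use a dimension at least as large as the number of evaluations. The lower bounds for Brouwer fixed points [14,15] hold in small dimension, but they do not provide a convex Lyapunov function.

Section 3 gives the algorithms, and Section 4 proves the lower bounds.

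## 2. PRELIMINARIES

The norm is Euclidean, $P_C$ is the projection onto $C$, and $N_C(x)$ is the normal cone of $C$ at $x$. The projection residue is $r(x)=x-P_C(x-F(x))$. A point $x\in C$ is an *$\varepsilon$-solution* if $\|r(x)\|\le\varepsilon$.

LEMMA 2.1. (See [16].) *The mapping $P_C$ is nonexpansive. For $x\in C$ and $e\in R^n$, the quotient $\|x-P_C(x-\alpha e)\|/\alpha$ is nonincreasing in $\alpha>0$.*

LEMMA 2.2. (See [17].) *If $\xi$ is uniformly distributed on $\{\pm d^{-1/2}\}^d$, then for every $e\in R^d$ and $\beta>0$,*

$$\Pr\left(\langle\xi,e\rangle>\beta\|e\|\right)\le\exp(-d\beta^2/2).$$

The next lemma is Greenberg's theorem on majority voting [18]. We include its short proof.

LEMMA 2.3. *Let $W$ be a nonempty finite set of continuous convex functions on $C$. There is $x\in C$ such that, for every $y\in C$, at most $\frac n{n+1}|W|$ members $U$ of $W$ satisfy $U(y)<U(x)$.*

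PROOF. Say that $y$ beats $x$ if more than $\frac n{n+1}|W|$ members satisfy $U(y)<U(x)$. If the lemma fails, the relatively open sets $\{x\mid y\text{ beats }x\}$ cover $C$. Take a finite subcover, indexed by points $y_i$, and a subordinate partition of unity $\{\pi_i\}$. The mapping $x\mapsto\sum_i\pi_i(x)y_i$ has a fixed point $\bar x$. By Carathéodory's theorem, $\bar x$ is a convex combination of at most $n+1$ points $y_i$ that beat it. Some $U\in W$ satisfies $U(y_i)<U(\bar x)$ for all of these points, contrary to convexity. ∎

We call $V:R^n\to R$ a *Lyapunov function* of $\mathrm{VI}(F,C)$ if

$$V(x+tu)\ge V(x),\qquad\forall x\in C,\quad u\in F(x)+N_C(x),\quad t\ge0.\tag{2.1}$$

For convex $V$, it is enough that each $x\in C$ has a subgradient $g$ with

$$\langle g,F(x)\rangle\ge0\qquad\text{and}\qquad\langle g,\nu\rangle\ge0,\quad\forall\nu\in N_C(x).\tag{2.2}$$

Fix $x^0\in C$ and $R,\varepsilon>0$ with $\kappa=R/\varepsilon\ge3$. We always assume $(A_1)$, together with either $(A_2)$ or $(A_3)$.

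$(\mathbf A_1)$ $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y\in C$.

$(\mathbf A_2)$ There is a Lyapunov function $V$ such that $V-\frac12\|\cdot\|^2$ is convex and $V$ is $R$-Lipschitz on $C$.

$(\mathbf A_3)$ The diameter of $C$ is at most $R$, and there is a Lyapunov function $V$ such that $V(z)<\max\{V(x),V(y)\}$ for all $x,y,z\in R^n$ with

$$V(x),V(y)\le V(x^0),\qquad\left\|z-\frac{x+y}2\right\|<\frac{\|x-y\|^2}{8R}.$$

Assumption $(A_3)$ concerns only the shape of the level sets. It is unchanged when $V$ is composed with a strictly increasing function. By the parallelogram law,

$$\|x-c\|,\|y-c\|\le a\le R\quad\Longrightarrow\quad\left\|\frac{x+y}2-c\right\|\le a-\frac{\|x-y\|^2}{8R}.\tag{2.3}$$

Hence (1.1) implies both $(A_2)$ and $(A_3)$, with $V=\frac12\|\cdot-x^*\|^2$ and $R=\operatorname{diam}C$. Other examples of (2.2) are the dissipative systems $F(x)=A(x)\nabla V(x)$ on a level set $C=\{V\le c\}$, $c>\min V$, where $V$ is smooth and convex and $A(x)+A(x)^\top$ is positive semidefinite.

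Prior knowledge is described by a family $\mathcal V$ of functions with the convexity and Lipschitz properties in $(A_2)$. A subset of $\mathcal V$ is a *net* if each member of $\mathcal V$ is, up to an additive constant, uniformly within $\varepsilon^2/288$ on $C$ of a member of the subset. The *entropy* $H$ of $\mathcal V$ is the logarithm of the least cardinality of a net.

An algorithm knows $C$, $x^0$, $R$, $\varepsilon$ and, where relevant, $\mathcal V$. It learns about $F$ only through evaluations at points of $C$, and only these evaluations are counted. All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. ALGORITHMS AND CONVERGENCE

The three algorithms of this section share one step. Put $\ell=\lceil\log_2(24\kappa)\rceil$. For $x\in C$, define

$$z_0=x,\qquad z_{j+1}=P_C\left(x-\tfrac12F(z_j)\right),\qquad T(x)=\tfrac12(x+z_\ell).\tag{3.1}$$

Here $z_1$ and $z_2$ are Korpelevich's prediction and correction. Repeating the correction approximates an implicit step, as in Nemirovski [19]. Computing both $r(x)$ and $T(x)$ takes $\ell$ evaluations.

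LEMMA 3.1. *Suppose $(A_1)$ holds, $x\in C$, and $\|r(x)\|>\varepsilon$.*

(1) *Under $(A_2)$, $V(T(x))<V(x)-\varepsilon^2/144$.*

(2) *Under $(A_3)$, if $V(x)\le V(x^0)$, then $V(z)<V(x)$ whenever $\|z-T(x)\|<\varepsilon^2/(144R)$.*

PROOF. The mapping $z\mapsto P_C(x-\frac12F(z))$ is a contraction of $C$ with factor $1/2$. Let $\hat x$ be its fixed point and $\Delta=\|x-\hat x\|$. Then $x=\hat x+u/2$ for some $u\in F(\hat x)+N_C(\hat x)$, so $V(\hat x)\le V(x)$ by (2.1). Lemma 2.1 gives

$$\tfrac12\|r(x)\|\le\|x-z_1\|\le\tfrac32\Delta.$$

Thus $\Delta>\varepsilon/3$, and

$$\left\|T(x)-\frac{x+\hat x}2\right\|\le2^{-\ell-1}\Delta\le\frac{\varepsilon\Delta}{48R}\le\frac{\Delta^2}{16R}.\tag{3.2}$$

Under $(A_2)$, the value of $V$ at $(x+\hat x)/2$ is at most $V(x)-\Delta^2/8$. By (3.2), $V(T(x))\le V(x)-\Delta^2/16$, which proves (1). A point $z$ as in (2) has distance less than $\Delta^2/(8R)$ from $(x+\hat x)/2$, so $(A_3)$ proves (2). ∎

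ALGORITHM LE-1.

Initial Step: Take $x^0\in C$ and set $k=0$.

Iterative Step: If $\|r(x^k)\|\le\varepsilon$, stop. Otherwise, set $x^{k+1}=T(x^k)$.

The following bound is the classical Lyapunov argument for implicit steps (compare [20]). Its near optimality is proved in Section 4.

THEOREM 3.1. *Under $(A_1)$ and $(A_2)$, Algorithm LE-1 finds an $\varepsilon$-solution with $O(\kappa^2\ln\kappa)$ evaluations.*

PROOF. Let $\bar x$ minimize $V$ on $C$. From

$$\tfrac12\|x^0-\bar x\|^2\le V(x^0)-V(\bar x)\le R\|x^0-\bar x\|$$

we get $V(x^0)-V(\bar x)\le2R^2$. By Lemma 3.1(1), there are at most $288\kappa^2$ steps. ∎

The second algorithm uses all earlier directions to discard candidate Lyapunov functions. It follows the balanced-query idea of [8,9], where the candidates are points and the norm is fixed.

ALGORITHM LE-2.

Initial Step: Let $W_0$ be a smallest net of $\mathcal V$, and set $k=0$.

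Iterative Step: Choose $y^k\in C$ by applying Lemma 2.3 to $W_k$. If $\|r(y^k)\|\le\varepsilon$, stop. Otherwise, set

$$W_{k+1}=\left\{U\in W_k\mid U(T(y^k))<U(y^k)\right\}.$$

THEOREM 3.2. *Suppose $(A_1)$ holds, and $(A_2)$ holds with $V$ in a known family of entropy $H$. Then Algorithm LE-2 finds an $\varepsilon$-solution with $O((1+nH)\ln\kappa)$ evaluations.*

PROOF. By Lemma 3.1(1), a member of the net that approximates $V$ is never discarded. After $k$ steps without stopping,

$$1\le|W_k|\le\left(\frac n{n+1}\right)^ke^H.$$

Hence $k\le(n+1)H$. ∎

For example, if $\mathcal V$ lies in a linear space of dimension $m$, the usual volume bound gives $H=O(m\ln\kappa)$. An unknown strongly convex polynomial Lyapunov function of fixed degree therefore costs a number of evaluations polynomial in $n$ and $\ln\kappa$. The theorem also applies to nonsmooth and nonlinearly parametrized families. It does not bound the work needed to find $y^k$.

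Under $(A_3)$, the decrease of $V$ has no quantitative meaning. We measure progress by depth inside a level set, and increase that depth by averaging. The recursion builds the separated dyadic trees of James [21].

ALGORITHM LE-3.

Initial Step: Put $T_0=T$ and compute $T_0(x^0)$.

Iterative Step: Given $T_k(x^0)$, compute $T_{k+1}(x^0)$ from the recursion

$$T_{k+1}(x)=\tfrac12\left(T_k(x)+T_k(T_k(x))\right).$$

In either step, stop as soon as $T$ is about to be applied to an $\varepsilon$-solution.

THEOREM 3.3. *Under $(A_1)$ and $(A_3)$, Algorithm LE-3 finds an $\varepsilon$-solution with at most $\ell\,2^{\lceil1296\kappa^2\rceil}$ evaluations, whatever the dimension.*

PROOF. Put $\mu_0=\varepsilon^2/(144R)$ and $\mu_{k+1}=\mu_k+\mu_k^2/(8R)$. We claim that if $x\in C$, $V(x)\le V(x^0)$, and $T_k(x)$ is computed without stopping, then

$$\|z-T_k(x)\|<\mu_k\quad\Longrightarrow\quad V(z)<V(x).\tag{3.3}$$

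For $k=0$ this is Lemma 3.1(2). Assume it for $k$, and let $p=T_k(x)$ and $q=T_k(p)$. Then $V(p)<V(x)$. Applying (3.3) at $p$ gives $\|p-q\|\ge\mu_k$. For $\|e\|<\mu_k$, both $V(p+e)$ and $V(q+e)$ are less than $V(x)$. By $(A_3)$, we have $V<V(x)$ on the open ball with center $(p+q)/2+e$ and radius $\mu_k^2/(8R)$. Taking the union over $e$ proves (3.3) for $k+1$.

If $T_{k+1}(x^0)$ is computed without stopping, then $\mu_k\le\|p-q\|\le R$. For $j\le k$, it follows that

$$\frac1{\mu_j}-\frac1{\mu_{j+1}}=\frac1{8R+\mu_j}\ge\frac1{9R}.$$

Summation gives $k+1<9R/\mu_0=1296\kappa^2$. Since $T_k$ uses $2^k$ applications of $T$, the theorem follows. ∎

## 4. LOWER BOUNDS

Both lower bounds use a sequence of exponentially many points in a space of small dimension. Every tail of the sequence can be separated from the earlier points by a vector that is independent of them.

Fix an integer $J\ge3$, and put

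$$N=2^J,\qquad\rho=\sqrt{2J},\qquad\beta=\frac1{1024J^3},\qquad d=\left\lceil2\beta^{-2}\ln(10N^3)\right\rceil=O(J^7).$$

A sequence $\xi_1,\dots,\xi_{N-1}$ in $\{\pm d^{-1/2}\}^d$ is *admissible* if $|\langle\xi_s,\xi_{s'}\rangle|\le\beta$ for $s\ne s'$.

We use the dyadic intervals of a Fenwick tree [22]. For $1\le s<N$, let $I_s=\{s,\dots,s+2^j-1\}$, where $2^j$ is the largest power of two dividing $s$. Intervals of equal length are disjoint, so each index lies in at most $J$ of them.

For $1\le t<N$, start from $s=t$ and repeatedly replace $s$ by $s+|I_s|$ until $N$ is reached. The lengths increase strictly. This partitions $\{t,\dots,N-1\}$ into intervals $I_s$, $s\in S_t$, where $|S_t|\le J$ and every $s\in S_t$ is at least $t$. Define

$$p_i=\sum_{s:\,i\in I_s}\xi_s,\qquad a_t=\sum_{s\in S_t}\xi_s.$$

Thus $p_i$ depends only on $\xi_1,\dots,\xi_i$. The two sums have exactly one common index if $i\ge t$, and none otherwise. Since $J^2\beta\le1/8$, an admissible sequence satisfies

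$$\|p_i\|,\|a_t\|\le\rho,\qquad\langle a_t,p_i\rangle\ge\tfrac78\quad(i\ge t),\qquad|\langle a_t,p_i\rangle|\le\tfrac18\quad(i<t).\tag{4.1}$$

The next lemma is the standard argument for hiding random directions; see [13].

LEMMA 4.1. *Fix $C$, and associate a problem $\mathrm{VI}(F,C)$ with each admissible sequence. For $1\le k\le N/4$, let $F_k$ be a mapping determined by $\xi_1,\dots,\xi_k$. For $z\in C$, let $E_k(z)$ be a set of at most $N$ vectors determined by $z$ and $\xi_1,\dots,\xi_{k-1}$. Suppose that, for admissible sequences, the condition*

$$\langle\xi_s,e\rangle\le\beta\|e\|,\qquad\forall s\ge k,\quad e\in E_k(z),\tag{4.2}$$

*implies $F(z)=F_k(z)$ and $\|r(z)\|>\varepsilon$. Then every randomized algorithm with fewer than $N/4$ evaluations fails to return an $\varepsilon$-solution, with probability at least $9/10$, on one of these problems.*

PROOF. Count the output as a last query. Choose the $\xi_s$ independently and uniformly, and answer the $k$th query $z^k$ by $F_k(z^k)$. Then $E_k(z^k)$ is independent of the $\xi_s$ with $s\ge k$.

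Admissibility and (4.2) for all queries comprise at most $N^3$ inequalities. By Lemma 2.2, they all hold with probability at least $9/10$. In that event, induction on $k$ shows that the run agrees with the run on $F$, and no query is an $\varepsilon$-solution. Averaging over the sequence gives one admissible sequence with the stated property. ∎

We now construct a mapping on the ball $C_0=\{v\in R^d\mid\|v\|\le2\rho\}$. For $1\le s,t<N$, put

$$b_s(v)=\min\{1,\max\{0,8J\langle\xi_s,v\rangle-1\}\},\qquad B_t(v)=\max_{s\ge t}b_s(v),$$

and, with $B_0=1$,

$$\lambda_t(v)=B_{t-1}(v)-B_t(v),\qquad G(v)=\sum_{t=1}^{N-1}\lambda_t(v)(v-p_t).$$

The weights are nonnegative and have sum $1-b_{N-1}(v)$. In particular, $v-G(v)\in C_0$. Roughly, $-G(v)$ points towards $p_{s+1}$, where $\xi_s$ is the last direction detected in $v$.

LEMMA 4.2. *For an admissible sequence, the following statements hold on $C_0$.*

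(1) *If $\lambda_t(v)>0$, then $\langle a_t,v\rangle\le1/4$.*

(2) *$G$ has Lipschitz constant $O(J^3)$.*

(3) *Let $G_k$ be obtained from $G$ by setting $b_s=0$ for $s\ge k$, where $1\le k\le N/4$. Then $G_k$ depends only on $\xi_1,\dots,\xi_k$. If $\langle\xi_s,v\rangle\le\beta\|v\|$ for all $s\ge k$, then $G(v)=G_k(v)$ and $\|G(v)\|\ge1/(2\rho)$.*

PROOF. If $\lambda_t(v)>0$, then $B_t(v)<1$. Hence $\langle\xi_s,v\rangle<1/(4J)$ for all $s\ge t$, which proves (1).

Suppose that $b_s(v)>0$ for exactly $m\ge1$ indices. Summing over them gives

$$\frac m{8J}<2\rho\sqrt{m+m^2\beta},$$

so $m<1024J^3$. For two points $v,v'$, the set $A$ of indices at which either value of $b_s$ is positive has $|A|<2048J^3$. Any signed sum of the $\xi_s$, $s\in A$, therefore has norm at most $\sqrt{3|A|}\le80J^{3/2}$. Consequently,

$$\sum_s|b_s(v)-b_s(v')|\le640J^{5/2}\|v-v'\|.$$

The weight $\lambda_t(v)$ is the measure of the set of $\theta\in[0,1)$ for which $\max\{s\mid b_s(v)>\theta\}=t-1$, with the empty maximum taken as zero. Thus

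$$\sum_t|\lambda_t(v)-\lambda_t(v')|\le2\sum_s|b_s(v)-b_s(v')|.$$

Together with $\|v-p_t\|\le3\rho$, this proves (2).

In $G_k$, all weights with $t>k$ vanish, which gives the stated dependence. The hypothesis in (3) implies $b_s(v)=0$ for $s\ge k$, because $2\rho\beta\le1/(8J)$. So $G(v)=G_k(v)$, and the weights have sum one. If $\tau$ is the least index with $\lambda_\tau(v)>0$, then (1) and (4.1) give $\langle a_\tau,G(v)\rangle\le1/4-7/8$. Hence $\|G(v)\|\ge1/(2\rho)$. ∎

Two changes of an instance will be used in both theorems. First, replacing $(C,F,V)$ by $(\theta C,\theta F(\cdot/\theta),\theta^2V(\cdot/\theta))$ preserves the assumptions and multiplies both $R$ and the residue by $\theta$. Only their ratio matters.

Second, each instance below can be placed in a coordinate subspace of a larger space, with the squared norms in $V$ extended to all coordinates. The subgradients used in (2.2) remain in that subspace. It is therefore enough to treat the smallest dimension.

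THEOREM 4.1. *There are absolute constants $c,c_0>0$ with the following property. If $\kappa\ge c_0$ and $n\ge c_0\kappa^{7/5}$, there are $C\subset R^n$ and $x^0\in C$ such that every randomized algorithm with fewer than $\exp(c\kappa^{1/5})$ evaluations fails, with probability at least $9/10$, on some problem satisfying $(A_1)$ and $(A_3)$.*

PROOF. Take $C=C_0$, $x^0=0$, and $F=G/\Lambda$. Here $\Lambda=O(J^3)$, $\Lambda\ge1$, is a Lipschitz bound common to all admissible sequences. Then $(A_1)$ holds. Also $v-F(v)\in C$, so $r=F$. Define

$$q_0(v)=\frac{\|v\|^2}{8\rho^2}-\frac12,\qquad q_t(v)=\frac{\|v\|^2}{8\rho^2}+\frac12-\langle a_t,v\rangle\quad(1\le t<N),$$

$$V(v)=\max_{0\le t<N}(32J)^{-t}q_t(v).$$

We verify (2.2) with $g=(32J)^{-t}\nabla q_t(v)$, where $t$ attains the maximum. If all weights at $v$ vanish, then $F(v)=0$. Otherwise, let $\tau$ be the least index of positive weight. Lemma 4.2(1) gives $q_\tau(v)\ge1/4$, whereas all the $q_j$ are at most $5J$ on $C$ and $q_0\le0$ there. Hence $1\le t\le\tau$ and $q_t(v)>0$. By (4.1), $q_t(p_i)<0$ for $i\ge\tau$. Convexity gives $\langle g,v-p_i\rangle>0$ for these $i$, and so $\langle g,F(v)\rangle\ge0$.

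On the boundary of $C$, we have $V(v)\ge q_0(v)=0$. There $\langle\nabla q_0(v),v\rangle=1$, and $\langle\nabla q_t(v),v\rangle=q_t(v)$ for $t\ge1$. Thus $\langle g,v\rangle\ge0$, which completes (2.2).

Each $q_t$ is a strictly increasing function of the distance to a point of norm at most $4\rho^3$. If $V(v)\le V(0)$, then $q_0(v)\le1/2$, so $\|v\|\le3\rho$. Applying (2.3) to each $q_t$ proves $(A_3)$ with $R=5\rho^3$.

By Lemma 4.2(3), Lemma 4.1 applies with $F_k=G_k/\Lambda$ and $E_k(v)=\{v\}$ whenever $\varepsilon<1/(2\rho\Lambda)$. This condition reads $\kappa>10\rho^4\Lambda=O(J^5)$. Choose $J$ to be the integer part of a sufficiently small multiple of $\kappa^{1/5}$, and rescale. ∎

For the main result, we use the $p_i$ as the successive velocities of a curve. Let $y:[0,N-1]\to R^d$ be piecewise linear, with $y(0)=0$ and $y(t)=p_1+\dots+p_t$ at integer $t$. For integers $0\le t\le N-2$, define

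$$\varphi_t(x)=t+2\langle a_{t+1},x-y(t)\rangle-\frac{\|x-y(t)\|}{2\rho},$$

$$D_t(x)=\max\left\{0,\ \max_{s>t}\left(\langle\xi_s,x-y(t)\rangle-\beta\|x-y(t)\|\right)\right\},$$

and put

$$\varphi=\min_t\varphi_t,\qquad h=\min_t\,(t+4JD_t),\qquad Y(x)=y\left(\min\{h(x)+1,N-1\}\right).$$

The concave function $\varphi$ measures progress along the curve. Its values must stay hidden, since they would allow the use of convex optimization. The mapping $F$ will therefore be built from the upper estimate $h$, which does not react to an undetected direction.

LEMMA 4.3. *For an admissible sequence, $\varphi$ is concave and $3\rho$-Lipschitz, $h$ is $8J$-Lipschitz, and $Y$ is $8J\rho$-Lipschitz. If $h(x)\le N-2$, then*

$$\varphi(Y(x))-\varphi(x)\ge\frac34+\frac{\|x-Y(x)\|}{4\rho}.\tag{4.3}$$

PROOF. By (4.1), $y$ is $\rho$-Lipschitz and each $\varphi_t$ is concave and $3\rho$-Lipschitz. Each $D_t$ is 2-Lipschitz. This gives the first assertions.

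For real $\tau\in[0,N-1]$, (4.1) also gives

$$\varphi_t(y(\tau))\ge\begin{cases}t+\left(\frac74-\frac12\right)(\tau-t),&\tau\ge t,\\[2pt] t-\left(\frac14+\frac12\right)(t-\tau),&\tau\le t.\end{cases}$$

Both expressions are at least $\tau$. Hence $\varphi(y(\tau))\ge\tau$.

Let $t$ attain the minimum defining $h(x)$. The vector $a_{t+1}$ is a sum of at most $J$ vectors $\xi_s$ with $s>t$, and $2J\beta\le1/(4\rho)$. Therefore

$$\varphi(x)\le\varphi_t(x)\le t+2JD_t(x)-\frac{\|x-y(t)\|}{4\rho}.$$

Since $\varphi(Y(x))\ge h(x)+1=t+4JD_t(x)+1$, we obtain

$$\varphi(Y(x))-\varphi(x)\ge1+2JD_t(x)+\frac{\|x-y(t)\|}{4\rho}.$$

Now (4.3) follows from $\|x-Y(x)\|\le\|x-y(t)\|+\rho(1+4JD_t(x))$. ∎

Up to powers of $J$, the field $x-Y(x)$ alone gives a residue of $1/N$ relative to the size of the domain. To raise this to $1/\sqrt N$, we run a copy of $G$ in a second block of variables. The descent in (4.3) pays for any increase of the squared norm in that block.

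THEOREM 4.2. *There are absolute constants $c,c_0>0$ with the following property. Let $\kappa\ge3$, $H>0$, and $n\ge c_0\ln^7\kappa$. There are $C\subset R^n$ and a family $\mathcal V$ of entropy at most $H$ such that every randomized algorithm with fewer than*

$$\left\lfloor c\,\frac{\min\{\kappa^2,H\}}{\ln^{10}\kappa}\right\rfloor$$

*evaluations fails, with probability at least $9/10$, on some problem satisfying $(A_1)$ and $(A_2)$ with $V\in\mathcal V$. In this problem, $V$ is infinitely differentiable, its minimizer is the only solution, and $\langle\nabla V,F\rangle>0$ at every other point of $C$.*

PROOF. First, we define the problem associated with an admissible sequence. Convolve $\varphi$ with a smooth probability density supported in the ball of radius $1/(24\rho)$. The result $\tilde\varphi$ is smooth, concave and $3\rho$-Lipschitz, and $|\tilde\varphi-\varphi|\le1/8$. Thus (4.3) holds for $\tilde\varphi$ with $1/2$ in place of $3/4$.

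Put $M=4\rho^2N$. For $z=(x,w)\in R^d\times R^d$, let

$$C=\left\{z\mid\|x\|\le3\rho M,\ \|w\|\le2\rho\sqrt N\right\},\qquad V(z)=\tfrac12\|z\|^2-M\tilde\varphi(x).$$

Then $V$ is 1-strongly convex, and it is $R$-Lipschitz on $C$ with $R=7\rho M$. Its minimizer $z^*$ satisfies $x=M\nabla\tilde\varphi(x)$ and $w=0$, so $z^*\in C$. Define

$$\Psi(z)=\left(x-Y(x),\ \sqrt N\,G(w/\sqrt N)\right),\qquad\chi(x)=\min\left\{1,\max\left\{0,2-\frac{4h(x)}N\right\}\right\},$$

$$\Phi(z)=\chi(x)\Psi(z)+(1-\chi(x))(z-z^*).$$

By Lemmas 4.2 and 4.3, $\Psi$ has Lipschitz constant $O(J^3)$ and $\chi$ has Lipschitz constant at most $32J/N$. Both $\Psi(z)$ and $z-z^*$ have norm $O(\rho^3N)$ on $C$. Hence $\Phi$ has a Lipschitz bound $\Lambda=O(J^3)$, $\Lambda\ge1$, common to all admissible sequences.

Set $F=\Phi/\Lambda$. Then $(A_1)$ holds. Since $z-\Psi(z)$ and $z^*$ belong to $C$, so does $z-F(z)$. Therefore $r=F$.

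Second, we verify (2.2). If $\chi(x)>0$, then $h(x)<N/2\le N-2$. Concavity and the smoothed form of (4.3) give

$$\langle-M\nabla\tilde\varphi(x),x-Y(x)\rangle\ge\frac M2+\rho N\|x-Y(x)\|.$$

Since $\|Y(x)\|\le\rho N$, we also have

$$\langle x,x-Y(x)\rangle\ge-\rho N\|x-Y(x)\|.$$

Moreover, $\langle v,v-p_i\rangle\ge-\rho^2/4$ for every $v$, so

$$\left\langle w,\sqrt N\,G(w/\sqrt N)\right\rangle\ge-\frac{N\rho^2}4=-\frac M{16}.$$

Adding these inequalities gives $\langle\nabla V(z),\Psi(z)\rangle>0$. For $z\ne z^*$, strong convexity gives $\langle\nabla V(z),z-z^*\rangle>0$. Hence $\langle\nabla V(z),F(z)\rangle>0$ on $C\setminus\{z^*\}$. Since $r=F$ and a solution exists, $z^*$ is the only solution.

The normal cone of $C$ is generated by $(x,0)$ when $\|x\|=3\rho M$, and by $(0,w)$ when $\|w\|=2\rho\sqrt N$. Their inner products with $\nabla V(z)$ are at least $\|x\|(\|x\|-3\rho M)=0$ and $\|w\|^2$, respectively. This proves (2.2) and $(A_2)$.

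Third, we check the hypothesis of Lemma 4.1. For $1\le k\le N/4$, let

$$E_k(z)=\{w\}\cup\{x-y(t)\mid t=0,\dots,k-1\}.$$

Obtain $h_k$ from $h$ by keeping only the indices $t<k$ and, within $D_t$, only the indices $s<k$. The term $t=k-1$ shows that $h_k\le k-1$. Therefore

$$F_k(z)=\Lambda^{-1}\left(x-y(h_k(x)+1),\ \sqrt N\,G_k(w/\sqrt N)\right)$$

depends only on $\xi_1,\dots,\xi_k$.

Under (4.2), the omitted terms of $D_t(x)$, $t<k$, are nonpositive. The terms with $t\ge k$ cannot attain the minimum in $h(x)$. Thus $h(x)=h_k(x)<N/4$ and $\chi(x)=1$. Lemma 4.2(3) now gives $F(z)=F_k(z)$ and

$$\frac{\|r(z)\|}R\ge\frac{\sqrt N}{2\rho\Lambda\cdot28\rho^3N}\ge\frac{c_1}{J^5\sqrt N}\tag{4.4}$$

for an absolute constant $c_1>0$.

Finally, we choose the parameters. For a small absolute constant $c_2\in(0,1]$, let $J$ be the largest integer with

$$N=2^J\le c_2\frac{\min\{\kappa^2,H\}}{\ln^{10}\kappa},$$

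and put $c=c_2/8$. If $J<3$, the bound in the theorem is zero and there is nothing to prove. Otherwise $J\le3\ln\kappa$, so the dimension $2d$ is $O(\ln^7\kappa)$.

Let $\mathcal V$ consist of the functions $V$ of all admissible sequences. It has at most $2^{Nd}$ members. If $c_2$ is small enough, then $Nd\le H$ and the right side of (4.4) exceeds $1/\kappa$. After rescaling, Lemma 4.1 applies. The bound in the theorem is at most $N/4$, which completes the proof. ∎

Theorems 3.1, 3.2 and 4.2 show that the worst-case complexity under $(A_1)$ and $(A_2)$ is $\min\{\kappa^2,1+H\}$, up to powers of $\ln\kappa$, when $c_0\ln^7\kappa\le n\le(\ln\kappa)^{O(1)}$. For an unrestricted family, it is $\kappa^2$ up to such factors in every dimension $n\ge c_0\ln^7\kappa$.

Three questions are not settled here. In large dimension, a factor $n$ separates the two entropy bounds. Under $(A_3)$, the exponents $1/5$ and $2$ do not match. Finally, the functions in Theorem 4.2 have no uniform bound on their second derivatives, and we do not determine the effect of imposing one.
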